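\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\title{Efficient M\"obius Transformations:\\ A short proof by splitting intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computations in Dempster-Shafer Theory (DST) rest on the zeta and M\"obius transforms. The \textit{Efficient M\"obius Transformations} (EMT) of Chaveroche, Davoine and Cherfaoui evaluate these transforms on any meet-closed or join-closed subset of a finite distributive lattice, by means of a sequence of graphs. Their correctness was established by constructing paths through these graphs and proving them unique. In this paper, we give a short, self-contained proof that involves no paths: every intermediate value is a sum over an interval, and every addition merges two disjoint intervals. The theorem is obtained in full, with its complexity bounds, and its inverse, dual and lattice versions follow. An appendix uses the same identity to build the $n$ graphs for a given meet-closed set $M$ in $O(n|M|)$ operations, when the ordered generators of the EMT are given and comparisons in the lattice and operations on $n$-bit sets have unit cost.
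\end{abstract}

\section{Introduction}

In Dempster-Shafer Theory (DST) \cite{shafer}, evidence about a finite set $\Omega$ of states is described by a \textit{mass function} on $2^\Omega$. The zeta transform turns the conjunctive combination of two such functions into a pointwise product, and the M\"obius transform brings the result back. The cost of fusing evidence thus depends on the cost of these two transforms.

The \textit{Fast M\"obius Transform} (FMT) \cite{kennes}, an instance of Yates's algorithm \cite{yates}, computes them in $O(|\Omega|\,2^{|\Omega|})$ operations. It visits all subsets, even when few carry mass. Chaveroche, Davoine and Cherfaoui \cite{cdc19,cdc21} showed how to work only on an intersection-closed family containing the subsets that do, and more generally on any meet-closed subset $M$ of a finite distributive lattice. When their \textit{Efficient M\"obius Transformations} (EMT) need an element missing from $M$, they use the least element of $M$ above it, provided that it passes a test. Their main result \cite[Theorem 3.2.2]{cdc21} is that this rule is correct. The proof first identifies the join-irreducible elements of the sublattice generated by $M$. It then constructs a path between any two comparable elements, rules out all other paths, and applies a criterion of Kennes.

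In this paper, we prove that theorem by writing down what the algorithm has computed after each step, namely a sum over an interval of $M$. At the next step, this interval grows by a second interval, disjoint from it. The substitute element is the minimum of the second interval, and the test says that this interval is not empty. The whole proof consists of a lemma of a few lines and one induction.

Outside DST, the closest work is that of Bj\"orklund et al.\ \cite{bhk16}, who gave circuits of size $O(vn)$ for both transforms on any lattice with $v$ elements, $n$ of them join-irreducible. The zeta transform on distributive lattices had been treated by Parviainen and Koivisto \cite{pk10}. Kaski, Kohonen and Westerb\"ack \cite{kkw} showed the benefit of listing the irreducible elements from the bottom up, and extended fast transforms to posets with unique rising chains. Induction on partial sums is itself not new: it is the classical proof of Yates's algorithm on $2^\Omega$, and it is used in \cite[Sections 2.1--2.2]{trimmed} to trim that algorithm. Our contribution is to show that it applies directly to the EMT, missing elements included, once the partial sums are written as intervals.

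Section \ref{sec:background} fixes the notation. Section \ref{sec:proof} contains the proof and its corollaries. Section \ref{sec:discussion} compares it with earlier arguments and returns to DST, and Section \ref{sec:conclusion} concludes. Appendix \ref{sec:implementation}, on which nothing else depends, deals with the construction of the graphs.

\section{Background of the proof}\label{sec:background}

\subsection{Zeta and M\"obius transforms}

Let $M$ be a finite partially ordered set. The \textit{zeta transform} of $f:M\to\mathbb{R}$ in $(M,\geq)$ is the function
\[
g(y)=\sum_{x\in M,\ x\geq y} f(x),
\]
and $f$ is called the \textit{M\"obius transform} of $g$. Summing over $x\leq y$ gives the transforms in $(M,\leq)$.

\begin{example}
In $(2^\Omega,\supseteq)$, the zeta transform of a mass function $m$ is its commonality function $q$. In $(2^\Omega,\subseteq)$, it is its implicability function.
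\end{example}

\subsection{Sequences of graphs}

A sequence of directed graphs $H_k=(M,E_k)$, $1\leq k\leq n$, transforms $h_0=f$ into $h_n$ through the steps
\begin{equation}\label{eq:step}
h_k(y)=h_{k-1}(y)+\sum_{(x,y)\in E_k,\ x\neq y} h_{k-1}(x).
\end{equation}
We call $x$ the \textit{tail} and $y$ the \textit{head} of the arrow $(x,y)$. The arrow is \textit{proper} if $x\neq y$. To run the sequence \textit{with subtraction} is to subtract the sum in Eq.~\eqref{eq:step}. As in \cite{cdc21}, arithmetic operations, lattice operations, comparisons and look-ups of stored values have unit cost.

\subsection{Order theory}

From now on, $P$ is a finite distributive lattice and $M$ is a nonempty meet-closed subset of $P$. All joins are taken in $P$, and the empty join is the minimum of $P$. For $a,b\in P$, we write
\[
[a,b]_M=\{x\in M \mid a\leq x\leq b\}.
\]

\subsubsection{Irreducible elements}

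An element of $P$ is \textit{join-irreducible} if it is not the join of a set of strictly smaller elements. By induction, every element is the join of the join-irreducible elements below it. If $j$ is join-irreducible, then
\begin{equation}\label{eq:prime}
j\leq x_1\vee\dots\vee x_r \quad\Longrightarrow\quad j\leq x_s \text{ for some } s,
\end{equation}
because distributivity gives $j=(j\wedge x_1)\vee\dots\vee(j\wedge x_r)$.

\subsubsection{Closure and iota elements}

If $z\in P$ is below some element of $M$, then it is below a least one,
\[
c(z)=\bigwedge\{x\in M\mid x\geq z\}.
\]
Otherwise, $c(z)$ is undefined. Following \cite{cdc21}, the \textit{iota elements} of $M$, which serve as the generators of the EMT, are the members of
\begin{equation}\label{eq:iota}
\iota(M)=\{c(j)\mid j \text{ is join-irreducible in } P \text{ and } c(j) \text{ is defined}\}\subseteq M.
\end{equation}
We list them as $i_1,\dots,i_n$, in any order such that $i_l\leq i_k$ implies $l\leq k$. For $0\leq k\leq n$, we set
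\[
u_k=i_1\vee\dots\vee i_k .
\]

\section{Correctness of the Efficient M\"obius Transformations}\label{sec:proof}

\subsection{Preliminary result}

\begin{lemma}[\textit{Iota elements as coordinates}]\label{lem:iota}
Let $x,y\in M$, $1\leq l\leq n$ and $0\leq k\leq n$.
\begin{enumerate}
\item[(a)] The element $x$ is the join of the iota elements below it.
\item[(b)] We have $i_l\leq y\vee u_k$ if and only if $i_l\leq y$ or $l\leq k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The element $x$ is the join of the join-irreducible elements $j\leq x$, and each of them satisfies $j\leq c(j)\leq x$.

(b) Write $i_l=c(j)$ with $j$ join-irreducible. If $i_l\leq y\vee u_k$, then $j$ is below one of $y,i_1,\dots,i_k$ by Eq.~\eqref{eq:prime}. That element is in $M$, so it is also above $i_l$. Hence $i_l\leq y$ or $l\leq k$. The converse is clear.
\end{proof}

\subsection{Main results}

The following statement is Theorem 3.2.2 of \cite{cdc21}, supplemented with the formula that proves it.

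\begin{theorem}[\textit{EMT in a meet-closed subset}]\label{thm:main}
Let $M$ be a nonempty meet-closed subset of a finite distributive lattice $P$, with its iota elements listed as above. Let $H_k=(M,E_k)$, where
\[
E_k=\{(x,y)\in M^2 \mid x=c(y\vee i_k) \text{ and } x\leq y\vee u_k\}.
\]
Then, for all $f:M\to\mathbb{R}$, $y\in M$ and $0\leq k\leq n$,
\begin{equation}\label{eq:invariant}
h_k(y)=\sum_{x\in[y,\;y\vee u_k]_M} f(x).
\end{equation}
In particular, $h_n$ is the zeta transform of $f$ in $(M,\geq)$. Given $M$ and $i_1,\dots,i_n$, the $n$ steps take $O(n|M|\epsilon)$ time and $O(n|M|)$ space, where $\epsilon\geq1$ is the average cost of a search for $c(y\vee i_k)$.
\end{theorem}

\begin{proof}
We use induction on $k$, the case $k=0$ being $h_0=f$. Let $k\geq1$, $a=y\vee u_{k-1}$ and $b=y\vee u_k$. If $i_k\leq y$, then $a=b$ and no proper arrow of $E_k$ enters $y$, so neither side of Eq.~\eqref{eq:invariant} changes.

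Suppose that $i_k\not\leq y$. By Lemma \ref{lem:iota}(b), exactly one iota element is below $b$ and not below $a$, namely $i_k$. By Lemma \ref{lem:iota}(a), an element $x\leq b$ of $M$ therefore satisfies exactly one of $x\leq a$ and $x\geq i_k$. This gives the disjoint union
\begin{equation}\label{eq:split}
[y,b]_M=[y,a]_M\ \sqcup\ [y\vee i_k,b]_M .
\end{equation}
By induction, the sum of $f$ over the first part is $h_{k-1}(y)$. The second part is nonempty exactly when $p=c(y\vee i_k)$ is defined and $p\leq b$, that is, when $E_k$ has an arrow $(p,y)$ entering $y$. In that case, joining $y\vee i_k\leq p\leq b$ with $u_{k-1}$ gives $p\vee u_{k-1}=b$. The second part is then $[p,p\vee u_{k-1}]_M$, over which $f$ sums to $h_{k-1}(p)$. Thus the sum of $f$ over $[y,b]_M$ is $h_k(y)$.

By Lemma \ref{lem:iota}(a), every element of $M$ is below $u_n$, so $h_n$ is the zeta transform. Finally, each of the $n|M|$ pairs $(k,y)$ accounts for one search, at most one arrow and $O(1)$ further operations.
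\end{proof}

\begin{example}
Take the family $M=\{\emptyset,a,b,ab,c,d,bcd,\Omega\}$ used in \cite{cdc21}, where sets are written as words and $\Omega=abcdef$. Its iota elements are $a,b,c,d,\Omega$. Let $y=d$. At step 2, the second part of Eq.~\eqref{eq:split} is $[bd,abd]_M=\emptyset$, so nothing is added. At step 3, it is $[cd,abcd]_M=\{bcd\}$, so the value at $bcd$ is added. Both steps find the same candidate $bcd$, and the interval tells when to use it.
\end{example}

\begin{remark}
In \cite[Proposition 3.1.1]{cdc21}, the iota elements are described both by Eq.~\eqref{eq:iota} and as the join-irreducible elements of the sublattice $L$ generated by $M$. Theorem \ref{thm:main} covers the second description as well. Indeed, by distributivity, the joins of nonempty subsets of $M$ form a sublattice, which is $L$. Every join-irreducible element $j$ of $L$ thus lies in $M$ and satisfies $c(j)=j$, so it suffices to apply the theorem with $L$ in place of $P$.
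\end{remark}

\begin{corollary}[\textit{Inverse and opposite transforms}]\label{cor:inverse}
In the setting of Theorem \ref{thm:main}, let $H_k'$ be the graph $H_k$ with its arrows reversed.
\begin{enumerate}
\item[(a)] The sequence $(H_n,\dots,H_1)$, run with subtraction, computes the M\"obius transform in $(M,\geq)$.
\item[(b)] The sequence $(H_n',\dots,H_1')$ computes the zeta transform in $(M,\leq)$. The sequence $(H_1',\dots,H_n')$, run with subtraction, computes the M\"obius transform in $(M,\leq)$.
\end{enumerate}
These transformations, and that of the theorem, can be executed in $O(n|M|\epsilon)$ time and in $O(|M|)$ space besides that used by the searches.
\end{corollary}

\begin{proof}
Write Eq.~\eqref{eq:step} as $h_k=(I+N_k)h_{k-1}$, so that the zeta matrix of $(M,\geq)$ is $(I+N_n)\cdots(I+N_1)$. A proper arrow of $E_k$ has its tail above $i_k$ and its head not above $i_k$. No node is therefore both a tail and a head of proper arrows of $E_k$, whence $N_k^2=0$ and $(I+N_k)^{-1}=I-N_k$. Inverting the product gives (a), and transposing both products gives (b). For the same reason, each step can be done in place, generating its arrows one at a time. The lists $(i_k)$ and $(u_k)$ take $O(|M|)$ space since $n\leq|M|$.
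\end{proof}

The other theorem of \cite[Section 3.2]{cdc21} is now a special case.

\begin{corollary}[\textit{EMT in a distributive lattice}]\label{cor:lattice}
Let $L$ be a finite distributive lattice with join-irreducible elements $i_1,\dots,i_n$, listed so that $i_l\leq i_k$ implies $l\leq k$. The graphs with arrow sets $\{(x,x\vee i_{n+1-k})\mid x\in L\}$, $1\leq k\leq n$, compute the zeta transform in $(L,\leq)$, in $O(n|L|)$ time and $O(|L|)$ space.
\end{corollary}

\begin{proof}
Take $M=P=L$. Then $c$ is the identity, no search is needed, and $E_k=\{(y\vee i_k,y)\mid y\in L\}$. Apply Corollary \ref{cor:inverse}(b).
\end{proof}

\begin{corollary}[\textit{EMT in a join-closed subset}]\label{cor:dual}
Theorem \ref{thm:main} and Corollaries \ref{cor:inverse} and \ref{cor:lattice} remain true when the order of the lattice is reversed and meets are exchanged with joins, including in the definitions of $c$, $\iota$ and $u_k$. They then apply to every nonempty join-closed subset of $P$.
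\end{corollary}

\begin{proof}
The dual of a finite distributive lattice is a finite distributive lattice.
\end{proof}

\section{Discussions}\label{sec:discussion}

\subsection{Comparison with earlier proofs}

Lemma \ref{lem:iota} is all that we keep of the order theory in \cite{cdc21}. Part (a) occurs there within the proof of Proposition 3.1.1, and part (b) plays the role of Lemma 3.1.1 and Corollary 3.1.1. Since we apply Eq.~\eqref{eq:prime} to $j$ in $P$, we never have to show that $c(j)$ is irreducible in a sublattice. The construction of paths, their uniqueness, and the criterion that turns unique paths into sums are all replaced by Eq.~\eqref{eq:split}. In particular, the uniqueness argument of \cite{cdc21} follows nested closures $c(\cdots c(c(p\vee i_{k-1})\vee i_{k-2})\cdots\vee i_1)$ through the whole sequence of graphs, whereas our induction looks at a single arrow. The lattice case needs no separate argument.

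Lemma \ref{lem:iota} also shows that, for $p\geq y$ in $M$, the test $p\leq y\vee u_k$ holds exactly when $p$ and $y$ are above the same iota elements of index greater than $k$. Up to reversing the indices and the arrows, this is the prefix test of \cite{bhk16}, applied to the iota elements. (We rely here on the restatement of that construction in \cite[Algorithm 1]{kkw}.) A proof along that route needs this translation, the correctness of the prefix-test circuit, and a transposition. Ours is finished once the lemma behind the translation has given Eq.~\eqref{eq:split}, and it does not embed $M$ in a powerset.

\subsection{Dempster-Shafer Theory}

Let $P=2^\Omega$ and let $M$ be an intersection-closed family containing the support of a mass function $m$. Theorem \ref{thm:main} computes $q$ on $M$, and Corollary \ref{cor:inverse} recovers $m$. For any other set $B$, we have $q(B)=q(c(B))$ if $c(B)$ is defined, and $q(B)=0$ otherwise. Corollary \ref{cor:dual} does the same for the implicability function on a union-closed family.

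Since Eq.~\eqref{eq:split} is an identity between sets, the theorem holds for values in any commutative monoid, and its steps can be undone in any abelian group. Taking the positive reals under multiplication gives the multiplicative transforms used for the conjunctive and disjunctive weight functions.

\section{Conclusion}\label{sec:conclusion}

On a meet-closed subset $M$ of a finite distributive lattice, the value held at $y$ after $k$ steps of the EMT is the sum of $f$ over $[y,y\vee u_k]_M$. Splitting this interval at $i_k$ proves that the EMT are correct, and accounts for both conditions in the definition of their arrows. The same splitting also helps to find these arrows, as Appendix \ref{sec:implementation} shows.

\appendix

\section{Implementation: building the graphs}\label{sec:implementation}

It is noted in \cite{cdc21} that the factor $\epsilon$ can be as low as 1 in favourable cases. Here we remove it for every $M$, under an additional assumption on the cost model. We count as one \textit{bitset operation} a union, intersection, difference, equality test or membership test on subsets of $\{1,\dots,n\}$, or the insertion or extraction of one element. If $n$ exceeds the length of a machine word, each such operation takes several machine instructions.

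\begin{proposition}
In the setting of Theorem \ref{thm:main}, given $M$ and $i_1,\dots,i_n$, the graphs $H_1,\dots,H_n$ can be built with $O(n|M|)$ comparisons in $P$, bitset operations and array accesses.
\end{proposition}

\begin{proof}
With $n|M|$ comparisons, replace each $x\in M$ by the set $\{l\mid i_l\leq x\}$. Meets become intersections. By Lemma \ref{lem:iota}, the order becomes inclusion, and $S_k(y)=[y,y\vee u_k]_M$ consists of the supersets of $y$ in $M$ that agree with $y$ on all indices greater than $k$. Radix-sort $M$ by $\sum_{l\in x}2^l$. This order extends inclusion, and sets that agree on all indices greater than $k$ are consecutive in it.

For $k\notin y$, let $p_k(y)$ be the tail of the arrow of $E_k$ entering $y$, or $\mathsf{nil}$ if there is none. Put $S_k(\mathsf{nil})=\emptyset$. The proof of Theorem \ref{thm:main} gives
\begin{equation}\label{eq:sets}
S_k(y)=S_{k-1}(y)\sqcup S_{k-1}(p_k(y)),
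\end{equation}
where the second part consists of the members containing $k$, and $p_k(y)$ is the least of them. For $k\in y$, we have $S_k(y)=S_{k-1}(y)$.

After step $k$, we store the union $D(y)$ of the members of $S_k(y)$. For $l\in D(y)$, we also store the least member $T(y,l)$ of $S_k(y)$ containing $l$, which is $c(y\vee i_l)$. All other entries of $T$, including $T(\mathsf{nil},l)$, are $\mathsf{nil}$. Initially, $D(y)=y$ and $T(y,l)=y$ for $l\in y$. Each node also records one proper arrow leaving it, as soon as one is found. At step $k$, we visit the sets $y$ with $k\notin y$ in increasing order.

\textit{Case 1: a proper arrow $(y,z)\in E_l$ with $l<k$ is recorded.} Then $z\subset y$, so $p_k(z)$ is already known. Since $y$ is the least member of $M$ containing $z\cup\{l\}$ and agrees with $z$ on all indices greater than $l$, the set $S_k(y)$ consists of the members of $S_k(z)$ containing $l$. By Eq.~\eqref{eq:sets} for $z$, those that also contain $k$ are the members of $S_{k-1}(p_k(z))$ containing $l$. Hence $p_k(y)=T(p_k(z),l)$.

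\textit{Case 2: no proper arrow of an earlier graph leaves $y$.} Induction with Eq.~\eqref{eq:sets} shows that $y\in S_{k-1}(z)$ only for $z=y$. Let $x\in M$ contain $k$ and agree with $y$ on all greater indices. Then $y\in S_{k-1}(x\cap y)$, so $y\subseteq x$ and $x\in S_k(y)$. Hence $p_k(y)$ is the first such $x$ in the sorted list, or $\mathsf{nil}$ if there is none. One scan of the list per step finds it for all $y$.

Once all $p_k(y)$ are known, we update the tables by Eq.~\eqref{eq:sets}. For each proper arrow $(p,y)\in E_k$, copy $T(p,l)$ into $T(y,l)$ for every $l\in D(p)\setminus D(y)$, then replace $D(y)$ by $D(y)\cup D(p)$. Entries that were already defined remain equal to $c(y\vee i_l)$. Each of the $n|M|$ entries of $T$ receives at most one copy over the whole run, and the remaining work is $O(|M|)$ per step.
\end{proof}

\end{document}
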